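\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dz}{dz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[A necessary and sufficient stability condition for data-driven MPC]{Data-driven Model Predictive Control: A Necessary and Sufficient Condition for Uniform Asymptotic Stability under Proportional Approximation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when model predictive control (MPC) without terminal conditions or state constraints is stable if it predicts with a surrogate model whose error is small in proportion to state and input. The plant is locally Lipschitz and the stage cost is quadratic and positive definite. First, we prove that the closed loop is asymptotically stable, uniformly over all sufficiently accurate surrogates, if and only if nominal MPC is uniformly asymptotically stable under a small relative optimization error. Sufficiency needs neither cost controllability nor continuity of the surrogate. It covers every compact subset of the nominal domain of attraction, provided that the error bound holds on a large enough ball. For necessity, we construct locally Lipschitz surrogates, without a common Lipschitz constant, that reproduce prescribed nearly optimal decisions to any precision. Second, we show that uniform exponential stability is decided by exact nominal MPC for the tangent systems of the plant at the origin. For differentiable plants, this is an eigenvalue test. Finally, examples show that our condition is strictly weaker than the known horizon conditions and that nominal exponential stability alone is not enough.
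\end{abstract}

\maketitle

\section{Introduction}

\noindent In model predictive control (MPC), the input is obtained at each time instant from an optimal control problem on a finite horizon. If the plant is unknown, this problem is posed for a surrogate model learned from data, for instance by kernel regression or by extended dynamic mode decomposition. The input is then optimal for one system but applied to another, and one has to ask whether the closed loop is still stable.

Practical asymptotic stability was shown for Koopman-based surrogates in~\cite{BGSW}. Convergence to the set point can be obtained if the model error vanishes there, see Kuntz and Rawlings~\cite{KR} for MPC with terminal conditions and Liu, Shi and De Schutter~\cite{LSD} for certainty-equivalence MPC. Our starting point is Theorem~1 of Schimperna, Worthmann, Schaller, Bold and Magni~\cite{SWSBM}, which concerns MPC without terminal conditions. It gives asymptotic stability if the plant is cost controllable, the suboptimality index $\alpha_N$ of~\cite{GPSW} is positive, the surrogates have a common Lipschitz constant, and their errors obey small proportional and uniform bounds. This was extended to input-output models in~\cite{BSWK}. The strongest subsequent result that we know is due to Moldenhauer, Worthmann, Postoyan, Ne\v{s}i\'c and Granzotto~\cite{MWPNG}. For a Lipschitz, cost controllable model, they obtain explicit stability and performance bounds that are uniform over long horizons and admit discounting. These conditions are sufficient. They leave open which plants and horizons actually withstand small proportional errors.

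Our first contribution answers this question for locally Lipschitz plants with quadratic costs and input constraints. We call a horizon \emph{tolerant} if nominal MPC is uniformly asymptotically stable when its cost is minimized only up to a small relative error. Theorem~\ref{thm:main} shows that tolerance is necessary and sufficient for asymptotic stability with one decay estimate for all sufficiently accurate surrogates. In the sufficiency part, tolerance replaces cost controllability and $\alpha_N>0$, and the uniform error bound and all regularity of the surrogate are dropped. The main work lies in the necessity part. That accurate models lead to nearly optimal decisions is familiar, see, e.g., the simulation lemma in~\cite{KS}. We prove a converse: every finite family of nearly optimal decisions is made, to any precision, by \emph{exact} MPC with a single accurate, time-invariant and locally Lipschitz surrogate. Incomplete optimization in nominal MPC was studied in~\cite{SMR,GP}, and conditions on a model under which MPC yields an optimal policy in~\cite{AKZG}, but we are not aware of an earlier converse of this kind.

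Our second contribution is a criterion that involves no perturbation at all. By Theorem~\ref{thm:tangent}, tolerance with exponential decay holds if and only if exact nominal MPC steers every tangent system of the plant to the origin. For plants that are also differentiable at the origin, data-driven MPC therefore works at \emph{every} horizon at which nominal MPC is locally exponentially stable. This fails for merely Lipschitz plants. Our conditions are qualitative: unlike~\cite{MWPNG}, we do not give numerical error thresholds or performance bounds.

Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:stab} proves the equivalence. Section~\ref{sec:verify} contains the criteria for tolerance and the comparison with earlier results. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.

\medskip
\noindent\textbf{Notation}. Symmetric positive definite weights $Q\in\R^{n\times n}$ and $R\in\R^{m\times m}$ are fixed throughout. We write $|x|^2=x^\top Qx$ for states and $|u|^2=u^\top Ru$ for inputs. Further, $\Ball_r(p):=\{x\in\R^n:|x-p|\le r\}$, $\Ball_r:=\Ball_r(0)$ and $[a:b]:=\mathbb{Z}\cap[a,b]$. A function $\beta$ of the usual class $\KL$ is called \emph{exponential} if $\beta(s,k)=Cse^{-\omega k}$ with $C,\omega>0$. A matrix is \emph{Schur} if its spectral radius is less than one.

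\section{Data-driven MPC formulation}\label{sec:form}

\noindent The plant is
\begin{equation}\label{eq:plant}
x^+=f(x,u),\qquad x\in\R^n,\quad u\in\U .
\end{equation}
We adopt the standing assumptions of~\cite{SWSBM}. The set $\U\subset\R^m$ is a convex and compact neighborhood of the origin, $f(0,0)=0$, and $f$ is continuous and locally Lipschitz in $x$, uniformly in $u$. The following condition is used only where stated.

\begin{assumption}[Lipschitz plant]\label{ass:lip}
The map $f$ is locally Lipschitz in $(x,u)$.
\end{assumption}

\noindent It holds, for example, for control-affine systems with locally Lipschitz coefficients.

\begin{definition}[Surrogate]\label{def:sur}
Let $\varepsilon,\rho>0$. A map $g:\R^n\times\U\to\R^n$ is an \emph{$(\varepsilon,\rho)$-surrogate} if
\[
|g(x,u)-f(x,u)|\le\varepsilon(|x|+|u|)\qquad\forall\,x\in\Ball_\rho,\ u\in\U .
\]
\end{definition}

\noindent This is the proportional bound of \cite[Assumption~1]{SWSBM}. The map $g$ may be discontinuous, and it is arbitrary outside $\Ball_\rho\times\U$.

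The stage cost is $\ell(x,u)=|x|^2+|u|^2$. For $N\in\N\cup\{\infty\}$ and $\bu=(u_k)\in\U^N$, let
\[
J_N^g(x,\bu):=\sum_{k=0}^{N-1}\ell(x_k,u_k),\quad\text{where } x_0=x,\ x_{k+1}=g(x_k,u_k),
\]
and $V_N^g(x):=\inf_{\bu}J_N^g(x,\bu)$. Since the infimum need not be attained for discontinuous $g$, we admit approximate minimizers.

\medskip
\noindent\textbf{Algorithm 1} (Data-driven MPC). Given $N$ and an $(\varepsilon,\rho)$-surrogate $g$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item Obtain the plant state $x=x(k)$.
\item Find $\bu\in\U^N$ with
\begin{equation}\label{eq:ocp}\tag{OCP}
J_N^g(x,\bu)\le V_N^g(x)+\varepsilon|x|^2 .
\end{equation}
\item Apply $u_0$, so that $x(k+1)=f(x,u_0)$.
\end{enumerate}

\noindent The resulting sequences $x(\cdot)$ are the \emph{closed-loop solutions}. Such a solution is \emph{exact} if a minimizer is used at every step.

The superscript is omitted for the nominal case $g=f$. For finite $N\ge2$, the functions $V_N$ and
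\[
W_N(x,u):=\ell(x,u)+V_{N-1}(f(x,u))
\]
are continuous, and $V_N(x)=\min_{u\in\U}W_N(x,u)$. By Lipschitz continuity, for all $N\in\N$ and $\rho>0$ there is $\Gamma\ge1$ with
\begin{equation}\label{eq:quad}
|x|^2\le V_N(x)\le J_N(x,\mathbf 0)\le\Gamma|x|^2\qquad\forall\,x\in\Ball_\rho .
\end{equation}

\section{Asymptotic stability of MPC}\label{sec:stab}

\noindent In this section, the horizon $N\ge2$ is finite. We look for estimates
\begin{equation}\label{eq:KL}
|x(k)|\le\beta(|x(0)|,k)\qquad\forall\,k\in\N_0
\end{equation}
with $\beta\in\KL$. The condition that characterizes them refers to the nominal problem only.

\begin{definition}[Tolerant horizon]\label{def:tol}
Let $\delta\ge0$. An input $u\in\U$ is \emph{$\delta$-optimal} at $x$ if
\[
W_N(x,u)\le V_N(x)+\delta|x|^2 .
\]
A \emph{$\delta$-solution} is a trajectory of~\eqref{eq:plant} along which every input is $\delta$-optimal. The horizon $N$ is \emph{tolerant} if there are $\delta,r>0$ and $\beta\in\KL$ such that all $\delta$-solutions starting in $\Ball_r$ satisfy~\eqref{eq:KL}. It is \emph{exponentially tolerant} if $\beta$ can be chosen exponential.
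\end{definition}

\noindent The $0$-solutions are the trajectories of nominal MPC. Its \emph{domain of attraction} $\A_N$ is the set of states from which all $0$-solutions converge to the origin. For nonempty $D\subseteq\A_N$, we put
\[
c_D:=\sup\{V_N(x(k)) : x(\cdot)\text{ is a $0$-solution},\ x(0)\in D,\ k\in\N_0\}.
\]
Every finite trajectory with $\delta$-optimal inputs extends to a $\delta$-solution. A $\delta$-solution that reaches the origin stays there, because only $u=0$ is $\delta$-optimal at $x=0$.

We show that model errors and optimization errors can imitate each other. Both directions use the following variant of the cost estimate in \cite[Proposition~1]{SWSBM}.

\begin{lemma}[Cost comparison]\label{lem:cost}
Let $N\in\N$ and $0<c<\rho^2$. There are $C,\varepsilon_1>0$ with the following property. Let $M\in[1:N]$, $\varepsilon\in(0,\varepsilon_1]$ and $\bu\in\U^M$, and let $\tilde x_0,\dots,\tilde x_{M-1}$ satisfy
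\[
|\tilde x_{k+1}-f(\tilde x_k,u_k)|\le\varepsilon(|\tilde x_k|+|u_k|)\quad\text{whenever } k\le M-2 \text{ and } |\tilde x_k|\le\rho .
\]
Put $J:=J_M(\tilde x_0,\bu)$ and $\tilde J:=\sum_{k<M}\ell(\tilde x_k,u_k)$. If $\min\{J,\tilde J\}\le c$, then
\[
|J-\tilde J|\le C\varepsilon\min\{J,\tilde J\}.
\]
\end{lemma}

\noindent\textbf{Proof}. Let $L$ be a Lipschitz constant of $f$ in $x$ on $\Ball_\rho$ and $\Lambda:=2\sum_{i=0}^{N-1}(L+1)^i$. Choose $\varepsilon_1$ with $\Lambda\varepsilon_1\le1$ and $(1+\Lambda\varepsilon_1)\sqrt c\le\rho$. Let $x_k$ be the nominal trajectory from $\tilde x_0$, $e_k:=|x_k-\tilde x_k|$ and $s:=\min\{J,\tilde J\}^{1/2}$. Then $|u_k|\le s$ and $\min\{|x_k|,|\tilde x_k|\}\le s$. As long as $e_k\le\Lambda\varepsilon s$, both states lie in $\Ball_\rho$, and hence
\[
e_{k+1}\le Le_k+\varepsilon(2s+e_k)\le(L+1)e_k+2\varepsilon s .
\]
Since $e_0=0$, induction gives $e_k\le2\varepsilon s\sum_{i<k}(L+1)^i\le\Lambda\varepsilon s$ for all $k<M$. Therefore $|J-\tilde J|\le\sum_ke_k(2s+e_k)\le3N\Lambda\varepsilon s^2$.\hfill$\square$

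\begin{proposition}[From model errors to optimization errors]\label{prop:forward}
Let $0<c<\rho^2$ and $\delta>0$. For all sufficiently small $\varepsilon>0$, the following holds. If $g$ is an $(\varepsilon,\rho)$-surrogate, $V_N(x)\le c$, and $\bu$ satisfies~\eqref{eq:ocp}, then $u_0$ is $\delta$-optimal at $x$.
\end{proposition}

\noindent\textbf{Proof}. We use Lemma~\ref{lem:cost} with a level $c'\in(c,\rho^2)$. Applied to a nominal minimizer, it yields $V_N^g(x)\le(1+C\varepsilon)V_N(x)$. Thus $J_N^g(x,\bu)\le(1+C\varepsilon+\varepsilon)V_N(x)\le c'$ for small $\varepsilon$. Applied to $\bu$, it now gives
\[
W_N(x,u_0)\le J_N(x,\bu)\le(1+C\varepsilon)(1+C\varepsilon+\varepsilon)V_N(x).
\]
The claim follows from~\eqref{eq:quad}.\hfill$\square$

\medskip
For the converse, we use only surrogates that are locally Lipschitz and satisfy
\begin{equation}\label{eq:strong}
|g(x,u)-f(x,u)|\le\varepsilon\min\{|x|,1\}\qquad\forall\,x\in\R^n,\ u\in\U .
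\end{equation}
They obey both the proportional and the uniform error bound of~\cite{SWSBM}.

\begin{proposition}[From optimization errors to model errors]\label{prop:real}
Let Assumption~\ref{ass:lip} hold and let $r,\varepsilon>0$. There is $\delta>0$ with the following property. Let $X\subset\Ball_r\setminus\{0\}$ be finite, and let $\kappa(x)$ be $\delta$-optimal at $x$ for each $x\in X$. Then there is $w>0$ such that, for every $\tau>0$, some locally Lipschitz map $g$ satisfies~\eqref{eq:strong} and
\[
|u_0-\kappa(x)|<\tau
\]
for all $x\in X$, all $\hat x\in\Ball_w(x)$ and all minimizers $\bu$ of $J_N^g(\hat x,\cdot)$.
\end{proposition}

\noindent It is essential that $\delta$ does not depend on $X$ and that $w$ does not depend on $\tau$. The difficulty is that a change of the model acts at every stage of every prediction, so a reward for one decision could be collected by its competitors at a later stage. We therefore use penalties. A small dead zone makes all competing inputs more expensive, except those inside the dead zone. These are led along a separate chain of states, at the end of which a much smaller displacement raises their cost.

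\medskip
\noindent\textbf{Proof}. \textbf{Step 1: Constants}. Choose $\rho_0\ge r+1$ such that all states reachable by~\eqref{eq:plant} from $\Ball_r$ in at most $N$ steps lie in $\Ball_{\rho_0-1}$. Let $L\ge1$ satisfy $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$ on $\Ball_{\rho_0}\times\U$. Take $C,\varepsilon_1$ from Lemma~\ref{lem:cost} for $c=\max_{\Ball_{\rho_0}}V_N$ and $\rho^2=2c$, and take $\Gamma$ from~\eqref{eq:quad} for $\Ball_{\rho_0}$. Every sequence as in that lemma, with relative error $\varepsilon'\le\varepsilon_1$ and $\tilde x_0\in\Ball_{\rho_0}$, satisfies
\begin{equation}\label{eq:lower}
\tilde J\ge V_M(\tilde x_0)-C\Gamma\varepsilon'|\tilde x_0|^2 .
\end{equation}
Indeed, if $\tilde J<V_M(\tilde x_0)$, then the lemma applies and gives $V_M(\tilde x_0)\le J\le\tilde J+C\varepsilon'V_M(\tilde x_0)$. Now fix $0<a\le d\le1$ with
\[
(2L+3)d\rho_0\le\varepsilon,\qquad 3a\le\varepsilon_1,\qquad 3C\Gamma a\le d^2/2,
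\]
and set $\theta:=a/(\sqrt{2N}L^N)<1$ and $\delta:=a^2\theta^{2N}/4$.

\textbf{Step 2: Raising the cost of the zero input}. Fix $x\in X$. The objects defined below depend on $x$, which we suppress. Let $\xi_0=x$ and $\xi_{j+1}=f(\xi_j,0)$. Let $q$ be the first index in $[0:N-2]$ with $|\xi_{q+1}|\le\theta|\xi_q|$, and $q:=N-2$ if there is none. Then
\begin{equation}\label{eq:xi}
|\xi_j|\ge\theta^N|x|>0\qquad\forall\,j\in[0:q].
\end{equation}
Choose $b\in\R^n$ with $|b|=a|\xi_q|$ and $b^\top Q\xi_{q+1}\ge0$, and put $\zeta:=\xi_{q+1}+b$. Then $|\zeta|^2\ge|\xi_{q+1}|^2+a^2|\xi_q|^2$. Moreover,
\[
\sum_{j=q+2}^{N-1}|\xi_j|^2\le NL^{2N}\theta^2|\xi_q|^2=\tfrac12a^2|\xi_q|^2,
\]
since either the sum is empty or $|\xi_{q+1}|\le\theta|\xi_q|$. With~\eqref{eq:xi}, we obtain
\begin{equation}\label{eq:gain}
\sum_{j=0}^q|\xi_j|^2+|\zeta|^2\ge J_N(x,\mathbf 0)+\tfrac12a^2|\xi_q|^2\ge V_N(x)+2\delta|x|^2 .
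\end{equation}

\textbf{Step 3: Separating the predictions}. Let $\bu^\star\in\U^N$ satisfy $u_0^\star=\kappa(x)$ and $J_N(x,\bu^\star)=W_N(x,\kappa(x))$, and denote its nominal states by $\eta_j$. If $\eta_j=0$, then $u_j^\star$ and all later inputs and states vanish by optimality of the tail.

For small $\sigma>0$, choose $z_j\in\Ball_\sigma(\xi_j)$ for $j\in[1:q]$ and $y_j\in\Ball_\sigma(\eta_j)$ for $j\in[1:N-2]$, with $y_j=0$ exactly if $\eta_j=0$. We call $x$, these $z_j$ and the nonzero ones among these $y_j$ \emph{nodes}. We make the choices so that all nodes, for all $x\in X$ together, are pairwise distinct. The two chains are completed by
\[
z_0=y_0:=x,\qquad z_{q+1}:=\zeta,\qquad y_{N-1}:=\eta_{N-1}.
\]
As $\sigma\to0$, the nodes stay away from the origin. We may thus assume that $\sigma\le1/4$ and $(3L+1)\sigma\le a|p|/2$ for every node $p$. Choose $w\in(0,\sigma]$ such that the balls $\Ball_{2w}(p)$ are pairwise disjoint. They lie in $\Ball_{\rho_0}$, and $|p|\le2|\hat x|$ for $\hat x\in\Ball_{2w}(p)$.

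\textbf{Step 4: The surrogate}. For a node $p$, define the Lipschitz dead-zone map
\[
\dz_p(u):=\max\{0,1-d|p|/|u|\}\,u,\qquad\dz_p(0):=0 .
\]
We assign an effective input $v_p(u)$ and a displacement $e_p(u)$ to each node.
\begin{itemize}
\item If $p=z_j$ with $j\ge1$, let $v_p(u):=\dz_p(u)$ and $e_p(u):=z_{j+1}-f(z_j,0)$.
\item If $p=y_j$ with $j\ge1$, let $v_p(u):=u$ and $e_p(u):=y_{j+1}-f(y_j,u_j^\star)$.
\item If $p=x\in X$, put $s:=\max\{0,1-|u-\kappa(x)|/\tau\}$ and
\begin{align*}
v_p(u)&:=(1-s)\dz_p(u)+su,\\
e_p(u)&:=(1-s)\big(z_1-f(x,0)\big)+s\big(y_1-f(x,\kappa(x))\big).
\end{align*}
\end{itemize}
In each case, $v_p(u)$ lies on the segment from $0$ to $u$, which is contained in $\U$, and
\[
|v_p(u)-u|\le d|p|,\qquad|e_p(u)|\le a|p|+(L+1)\sigma .
\]
For $\hat x\in\Ball_{2w}(p)$, put $\chi:=\min\{1,2-|\hat x-p|/w\}$ and
\begin{align*}
v(\hat x,u)&:=u+\chi\,(v_p(u)-u),\\
g(\hat x,u)&:=f\big(\hat x+\chi\,(p-\hat x),v(\hat x,u)\big)+\chi\,e_p(u).
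\end{align*}
Outside these balls, let $v(\hat x,u):=u$ and $g:=f$. Since $\chi$ vanishes on their boundaries, $g$ is locally Lipschitz. On $\Ball_{2w}(p)$, we have
\[
|g(\hat x,u)-f(\hat x,v(\hat x,u))|\le a|p|+(3L+1)\sigma\le\tfrac32a|p|.
\]
Hence, for all $\hat x$ and $u$,
\begin{equation}\label{eq:eff}
|v(\hat x,u)|\le|u|,\qquad|g(\hat x,u)-f(\hat x,v(\hat x,u))|\le3a|\hat x| .
\end{equation}
On the balls, it follows that $|g(\hat x,u)-f(\hat x,u)|\le(3a+2Ld)|\hat x|\le\varepsilon|\hat x|/\rho_0$. This proves~\eqref{eq:strong}.

\textbf{Step 5: The minimizers}. For $x\in X$ and $\hat x\in\Ball_w(x)$, we have $g(\hat x,\cdot)=g(x,\cdot)$. So $J_N^g(\hat x,\cdot)$ and $J_N^g(x,\cdot)$ differ by a constant, and it suffices to consider $\hat x=x$. Below, $o(1)$ denotes terms that tend to zero with $\sigma$, uniformly in $w$, $\tau$ and the inputs.

Under $g$, the sequence $\bu^\star$ produces the states $y_0,\dots,y_{N-1}$. Therefore
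\begin{equation}\label{eq:chosen}
J_N^g(x,\bu^\star)=W_N(x,\kappa(x))+o(1)\le V_N(x)+\delta|x|^2+o(1).
\end{equation}
We claim that every $\bu$ with $|u_0-\kappa(x)|\ge\tau$ satisfies
\begin{equation}\label{eq:rival}
J_N^g(x,\bu)\ge V_N(x)+2\delta|x|^2-o(1).
\end{equation}
If $|u_j|\le d|z_j|$ for all $j\in[0:q]$, the prediction starts with $z_0,\dots,z_{q+1}$, and \eqref{eq:rival} follows from~\eqref{eq:gain}.

Otherwise, let $j\le q$ be the first index with $|u_j|>d|z_j|$. The prediction starts with $z_0,\dots,z_j$. The effective input $v$ at stage $j$ has norm $|u_j|-d|z_j|$, so $|u_j|^2\ge|v|^2+d^2|z_j|^2$. By~\eqref{eq:eff}, the prediction from stage $j$ on, taken with its effective inputs, is a sequence to which \eqref{eq:lower} applies with $\varepsilon'=3a$. Since effective inputs never cost more than the actual ones,
\begin{align*}
J_N^g(x,\bu)&\ge\sum_{i<j}|z_i|^2+V_{N-j}(z_j)+(d^2-3C\Gamma a)|z_j|^2\\
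&\ge\sum_{i<j}|\xi_i|^2+V_{N-j}(\xi_j)+\tfrac12d^2|\xi_j|^2-o(1).
\end{align*}
The first two terms add up to at least $V_N(x)$. The third is at least $2\delta|x|^2$ by~\eqref{eq:xi} and $d\ge a$. This proves~\eqref{eq:rival}.

As $X$ is finite and $0\notin X$, we can fix $\sigma$ so small that the bound in~\eqref{eq:rival} exceeds that in~\eqref{eq:chosen} for all $x\in X$. The nodes and $w$ are then fixed independently of $\tau$, and no $\bu$ with $|u_0-\kappa(x)|\ge\tau$ is a minimizer.\hfill$\square$

\medskip
We can now prove the main result. Statement~(b) is a strong form of stability of data-driven MPC, and statement~(c) is a weak one.

\begin{theorem}\label{thm:main}
For a finite horizon $N\ge2$, consider the following statements.
\begin{itemize}
\item[(a)] The horizon $N$ is tolerant.
\item[(b)] The set $\A_N$ is a neighborhood of the origin. For every nonempty compact $D\subseteq\A_N$, we have $c_D<\infty$, and for every $\rho>\sqrt{c_D}$ there are $\varepsilon>0$ and $\beta\in\KL$ such that, for every $(\varepsilon,\rho)$-surrogate, all closed-loop solutions starting in $D$ satisfy~\eqref{eq:KL}.
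\item[(c)] There are $\varepsilon,r>0$ and $\beta\in\KL$ such that, for every locally Lipschitz $g$ with~\eqref{eq:strong} and every initial state in $\Ball_r$, at least one exact closed-loop solution satisfies~\eqref{eq:KL}.
\end{itemize}
Then (a) implies (b), and (b) implies (c). Under Assumption~\ref{ass:lip}, the three statements are equivalent. The same holds if exponential tolerance is required in (a) and exponential $\beta$ in (b) and (c).
\end{theorem}

\noindent\textbf{Proof}. \emph{(a) implies (b).} Let $\delta_0,r,\beta_0$ be as in Definition~\ref{def:tol}. Then $\Ball_r\subseteq\A_N$. We pass to $D$ by a compactness argument that is standard for difference inclusions, cf.~\cite{KT}. Since $D$ and $\U$ are compact and $f,V_N,W_N$ are continuous, a diagonal argument shows:
\begin{itemize}
\item[($\ast$)] If $\delta_i\to0$, every sequence of $\delta_i$-solutions starting in $D$ has a subsequence that converges pointwise to a $0$-solution starting in $D$.
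\end{itemize}
For each $r'\in(0,r]$, there are thus $T\in\N$ and $\delta'\in(0,\delta_0]$ such that every $\delta'$-solution from $D$ visits $\Ball_{r'}$ by time $T$. Otherwise, ($\ast$) would give a $0$-solution from $D$ with $|x(k)|\ge r'$ for all $k$. The states reachable from $D$ by time $T$ form a bounded set, and $|x(k)|\le\beta_0(r',k-T)$ for $k\ge T$. Hence all $\delta'$-solutions from $D$ satisfy $|x(k)|\le\varphi(k)$ for a sequence $\varphi$ that decreases to zero, exponentially if $\beta_0$ is exponential. In particular, $c_D<\infty$, and these solutions satisfy~\eqref{eq:KL} with
\[
\beta(s,k):=\beta_0(s,k)+s\varphi(k)/r .
\]
If $\beta_0$ is exponential, $\beta$ has an exponential majorant.

Fix $c\in(c_D,\rho^2)$, and take $r'$ so small that $V_N\le c$ on the ball of radius $\beta_0(r',0)$. By~($\ast$), there is $\delta\in(0,\delta']$ such that all $\delta$-solutions from $D$ satisfy $V_N(x(k))\le c$ for $k\le T$, and hence for all $k$. Take $\varepsilon$ from Proposition~\ref{prop:forward}. If the first $k$ inputs of a closed-loop solution from $D$ are $\delta$-optimal, then $V_N(x(k))\le c$, so the next input is $\delta$-optimal as well. By induction, every closed-loop solution from $D$ is a $\delta$-solution and satisfies~\eqref{eq:KL}.

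\emph{(b) implies (c).} Take $D=\Ball_r\subseteq\A_N$. Exact solutions exist because $g$ is continuous and $\U$ is compact.

\emph{(c) implies (a) under Assumption~\ref{ass:lip}.} Let $\varepsilon,r,\beta$ be as in~(c). The choice $g=f$ shows that $\beta(s,0)\ge s$ for $s\le r$. Take $\delta$ from Proposition~\ref{prop:real} for $\varepsilon$ and the radius $r_1:=\beta(r,0)$. We prove that every $\delta$-solution from $\Ball_r$ satisfies
\begin{equation}\label{eq:T}
|x(T)|\le\beta(|x(0)|,T)
\end{equation}
for all $T\in\N_0$.

Suppose first that $X:=\{x(0),\dots,x(T-1)\}$ lies in $\Ball_{r_1}\setminus\{0\}$ and that the inputs have the form $u(k)=\kappa(x(k))$ for $k<T$. For each $\tau>0$, Proposition~\ref{prop:real} provides a surrogate, and (c) provides an exact closed-loop solution $x_\tau$ for it that starts at $x(0)$ and satisfies~\eqref{eq:KL}. Let $k<T$ and assume that $x_\tau(k)\to x(k)$ as $\tau\to0$. Since $w$ does not depend on $\tau$, we have $x_\tau(k)\in\Ball_w(x(k))$ for small $\tau$. The applied input is then within $\tau$ of $u(k)$, so $x_\tau(k+1)\to x(k+1)$. By induction, $x_\tau(T)\to x(T)$, which gives~\eqref{eq:T} in this case.

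For a general $\delta$-solution, we use induction on $T$, the case $T=0$ being clear. Let \eqref{eq:T} hold at all earlier times, so that $x(0),\dots,x(T-1)\in\Ball_{r_1}$. If one of these states is zero, then $x(T)=0$. Otherwise, they are pairwise distinct. Indeed, let $x(i)=x(j)$ with $i<j<T$ and $j$ minimal. Repeating this loop forever gives a $\delta$-solution generated by a feedback on the finite set $\{x(0),\dots,x(j-1)\}$. By the first case it converges to zero, which is impossible. As the states are distinct, the inputs are of feedback form, and the first case yields~\eqref{eq:T}. Thus (a) holds with the same function $\beta$.\hfill$\square$

\begin{remark}\label{rem:scope}
The set $\A_N$ in (b) cannot be enlarged, because $f$ itself is a surrogate. The proof of (b) also allows a different surrogate at each time step. The necessity part has two restrictions: $\beta$ is common to all surrogates, and the surrogates in (c) need not share a Lipschitz constant.
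\end{remark}

\section{Verification of tolerance}\label{sec:verify}

\noindent We first characterize exponential tolerance in terms of unperturbed problems. Afterwards, we derive it from cost controllability.

\subsection*{Tangent systems}
Let Assumption~\ref{ass:lip} hold. For $\lambda>0$, consider $f_\lambda(x,u):=f(\lambda x,\lambda u)/\lambda$ with input set $\lambda^{-1}\U$. A \emph{tangent system} is a map $h:\R^n\times\R^m\to\R^n$ that is a locally uniform limit of $f_{\lambda_i}$ for some sequence $\lambda_i\searrow0$. By the Arzel\`a--Ascoli theorem, every such sequence has a subsequence along which the limit exists. Costs and $0$-solutions of $h$ are defined as before, with the input set $\R^m$. If $f$ has one-sided directional derivatives at the origin, they form the only tangent system.

The next result is in the spirit of the method of limiting equations~\cite{Art}. Homogeneous approximations were used in~\cite{CGW} to verify cost controllability.

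\begin{theorem}\label{thm:tangent}
Let Assumption~\ref{ass:lip} hold. A finite horizon $N\ge2$ is exponentially tolerant if and only if every $0$-solution of every tangent system converges to the origin.
\end{theorem}

\noindent\textbf{Proof}. We have $V_N^{f_\lambda}(x)=\lambda^{-2}V_N(\lambda x)$, and likewise for $W_N$. Multiplication by $\lambda$ therefore maps the $\delta$-solutions of $f_\lambda$ onto those of $f$. Take $\Gamma$ from~\eqref{eq:quad} for $\rho=1$. If $f_{\lambda_i}\to h$, then
\begin{equation}\label{eq:conv}
V_N^{f_{\lambda_i}}\to V_N^h\quad\text{and}\quad W_N^{f_{\lambda_i}}\to W_N^h\quad\text{locally uniformly.}
\end{equation}
To see this, let $x$ range over a bounded set and let $i$ be large. For horizons up to $N$, comparison with the zero input confines all minimizers to $|u_k|^2\le\Gamma|x|^2$. These inputs are admissible for $f_{\lambda_i}$, and the costs converge uniformly on compact sets.

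Let $N$ be exponentially tolerant with data $\delta,r,\beta$. Consider a $0$-solution of $h=\lim f_{\lambda_i}$ and a time $T$ with $x(k)\ne0$ for $k<T$. Apply its first $T$ inputs to $f_{\lambda_i}$, starting from $x(0)$. The resulting states converge to $x(k)$, and by~\eqref{eq:conv} the inputs are $\delta$-optimal for large $i$. Since $\beta$ is linear in its first argument, rescaling and passing to the limit gives $|x(T)|\le\beta(|x(0)|,T)$. A solution that reaches the origin stays there, so $x(k)\to0$ in either case.

Conversely, let all $0$-solutions of all tangent systems converge to the origin. If $|x|\le1$ and $u$ is $1$-optimal at $x$, then
\begin{equation}\label{eq:step}
|u|^2+|f(x,u)|^2\le W_N(x,u)-|x|^2\le\Gamma|x|^2 .
\end{equation}
Suppose that for each $i\in\N$ there is a $(1/i)$-solution $x_i$ with $0<\lambda_i:=|x_i(0)|\le1/i$ and $|x_i(k)|>\lambda_i/2$ for all $k\le i$. By~\eqref{eq:step}, its state and input at any fixed time, divided by $\lambda_i$, are bounded in $i$. Along a subsequence, they converge for every $k$, and $f_{\lambda_i}$ converges to some $h$. By~\eqref{eq:conv}, the limit is a $0$-solution of $h$ with $|x(k)|\ge1/2$ for all $k$, a contradiction.

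Hence, for some $i$, every $(1/i)$-solution from $\Ball_{1/i}$ at least halves its norm within $i$ steps. We iterate this and use~\eqref{eq:step} in between. For $|x(0)|\le\min\{1/i,\Gamma^{-i/2}\}$, we obtain $|x(k)|\le\Gamma^{i/2}2^{-\lfloor k/i\rfloor}|x(0)|$.\hfill$\square$

\medskip
If $f(x,u)=Ax+Gu+o(|x|+|u|)$, the only tangent system is $h(x,u)=Ax+Gu$. Its MPC law is $u=K_Nx$, where $P_1=Q$ and
\[
K_{j+1}=-(R+G^\top P_jG)^{-1}G^\top P_jA,\qquad P_{j+1}=Q+A^\top P_j(A+GK_{j+1}).
\]

\begin{corollary}[Differentiable plants]\label{cor:smooth}
Let Assumption~\ref{ass:lip} hold, let $f$ be differentiable at the origin, and let $N\ge2$ be finite. The following are equivalent:
\begin{itemize}
\item[(i)] $N$ is exponentially tolerant.
\item[(ii)] Nominal MPC is locally exponentially stable.
\item[(iii)] $A+GK_N$ is Schur.
\end{itemize}
If $(A,G)$ is stabilizable, they are also equivalent to tolerance of $N$.
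\end{corollary}

\noindent\textbf{Proof}. Clearly (i) implies (ii), and (iii) implies (i) by Theorem~\ref{thm:tangent}. Assume (ii). As in the preceding proof, $0$-solutions from $\lambda x$, divided by $\lambda$, converge along a sequence $\lambda\searrow0$ to the unique $0$-solution $(A+GK_N)^kx$ of $h$. The limit inherits the exponential bound, which gives (iii).

Now let $(A,G)$ be stabilizable and let $N$ be tolerant with parameter $\delta$. For all $K$ close to $K_N$,
\[
W_N^h(x,Kx)-V_N^h(x)=x^\top(K-K_N)^\top(R+G^\top P_{N-1}G)(K-K_N)x\le\tfrac{\delta}{2}|x|^2 .
\]
By~\eqref{eq:conv} on the unit sphere, $Kx$ is $\delta$-optimal for $f$ at all small $x$. So the origin is Lyapunov stable for $x^+=f(x,Kx)$. By the principle of linearized instability, $A+GK$ has spectral radius at most one for all these $K$.

Suppose that $A+GK_N$ has an eigenvalue $\mu$ of modulus one, with left eigenvector $\psi^*$. By the Hautus test, $\psi^*Gv\ne0$ for some $v\in\R^m$. Thus $\mu$ is an eigenvalue of the controllable part of the single-input pair $(A+GK_N,Gv)$. The controller canonical form shows that an arbitrarily small additional gain can multiply all eigenvalues of this part by a factor greater than one. This contradiction proves (iii).\hfill$\square$

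\subsection*{Relation to cost controllability}
Suppose that there are $r_0>0$ and a bounded sequence $(B_i)_{i\in\N}$ with
\begin{equation}\label{eq:cc}
V_i(x)\le B_i|x|^2\qquad\forall\,x\in\Ball_{r_0},\ i\in\N .
\end{equation}
This holds if the plant is cost controllable on a set $S\supseteq\Ball_{r_0}$ in the sense of \cite[Definition~2]{SWSBM}. With $\pi_N:=\prod_{i=2}^N(1-1/B_i)$, the index used there equals
\[
\alpha_N=\frac{1-\pi_NB_N}{1-\pi_N}.
\]
The first part of the next result adds a tolerance to the estimate of~\cite{GPSW}. The second extends the uniformity in the horizon found in~\cite{MWPNG} to surrogates without any regularity. Like the proof there, it truncates the cost.

\begin{proposition}\label{prop:cc}
Let \eqref{eq:cc} hold.
\begin{itemize}
\item[(i)] If $N\ge2$ and $\alpha_N>0$, then $N$ is exponentially tolerant. For $0<c\le r_0^2$, the set $D=\{V_N\le c\}$ lies in $\A_N$, and $c_D\le c$.
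\item[(ii)] Let $D$ be a compact set of states that can be steered asymptotically to the origin. There are $M\in\N$, $\varepsilon,\rho>0$ and an exponential $\beta$ such that \eqref{eq:KL} holds for all closed-loop solutions from $D$, all $(\varepsilon,\rho)$-surrogates and all horizons $M\le N\le\infty$.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof}. (i) Let $V_N(x)\le r_0^2$, let $u$ be $\delta$-optimal with $\delta\le1$, and put $y:=f(x,u)$. Then
\[
V_{N-1}(y)\le V_N(x)-(1-\delta)|x|^2 .
\]
Hence an optimal trajectory for $V_{N-1}(y)$ stays in $\Ball_{r_0}$. Denote its stage costs by $\ell_0,\dots,\ell_{N-2}$, and put $t_j:=V_N(y)-\sum_{i<j}\ell_i$. Following this trajectory for $j\le N-2$ steps and then using~\eqref{eq:cc} gives $t_j\le B_{N-j}\ell_j$, that is, $t_{j+1}\le(1-1/B_{N-j})t_j$. Thus $t_{N-1}\le\pi_Nt_0$, which means $(1-\pi_N)V_N(y)\le V_{N-1}(y)$. It follows that
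\[
V_N(y)-V_N(x)\le\frac{\pi_NV_N(x)-(1-\delta)|x|^2}{1-\pi_N}\le-\Big(\alpha_N-\frac{\delta}{1-\pi_N}\Big)|x|^2 .
\]
Since $|x|^2\le V_N(x)\le B_N|x|^2$, all claims follow by taking $\delta$ small.

(ii) Put $B:=\sup_iB_i$ and $B':=2(B+1)$. Each point of $D$ has a neighborhood that a fixed finite input sequence steers into $\Ball_{r_0}$ at bounded cost. By compactness, there is $c\ge Br_0^2$ with $V_i\le c$ on $D$ for all $i$. With $\gamma:=c/r_0^2$, the inequality $V_i(x)\le c$ implies $V_i(x)\le\gamma|x|^2$. Fix $\rho^2>2c$ and an integer
\[
M\ge1+\max\{2\gamma,\,8B'(\gamma+1)\}.
\]
We use Lemma~\ref{lem:cost} with horizon $M$ and level $2c$, and choose $\varepsilon\le\min\{\varepsilon_1,1/8\}$ with $C\varepsilon(\gamma+1)\le1/8$. Let $g$ be an $(\varepsilon,\rho)$-surrogate, and let $x\ne0$ satisfy $V_M(x)\le c$.

Any trajectory from $x$ with $M$ stages and cost at most $V_M(x)+|x|^2$ has cost at most $\min\{2c,(\gamma+1)|x|^2\}$. For such a trajectory, exchanging $f$ and $g$ changes the cost by at most $|x|^2/8$. Moreover, by averaging, one of its states $x_j$ with $j\in[1:M-1]$ satisfies
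\begin{equation}\label{eq:small}
|x_j|^2\le\min\{r_0^2,\,|x|^2/(8B')\}.
\end{equation}
In particular, a nominal minimizer has surrogate cost at most $V_M(x)+|x|^2/8$ and steers the surrogate to a state with~\eqref{eq:small}. Restarting from this state repeatedly and summing a geometric series shows that $V_\infty^g\le B'|\cdot|^2$ on $\Ball_{r_0}$. A single restart then gives
\[
V_\infty^g(x)\le V_M(x)+|x|^2/4 .
\]
If $\bu$ satisfies~\eqref{eq:ocp} for some $N\ge M$, we obtain $J_M^g(x,\bu)\le V_M(x)+3|x|^2/8$, and hence $J_M(x,\bu)\le V_M(x)+|x|^2/2$. So the nominal trajectory also has a state with~\eqref{eq:small}. Using~\eqref{eq:cc} from that state on, we find
\[
V_M(f(x,u_0))\le J_M(x,\bu)-|x|^2+|x|^2/8\le\Big(1-\frac1{4\gamma}\Big)V_M(x).
\]
Therefore $|x(k)|^2\le\gamma\big(1-\frac1{4\gamma}\big)^k|x(0)|^2$ along all closed-loop solutions from $D$.\hfill$\square$

\begin{corollary}[One accuracy for all horizons]\label{cor:all}
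In the situation of Proposition~\ref{prop:cc}(ii), one choice of $\varepsilon$, $\rho$ and $\beta\in\KL$ yields~\eqref{eq:KL} on $D$ for $N=\infty$ and for every tolerant horizon $N$ with $D\subseteq\A_N$.
\end{corollary}

\noindent\textbf{Proof}. Apply Theorem~\ref{thm:main} to the finitely many such horizons below $M$ and Proposition~\ref{prop:cc}(ii) to the others. Take the smallest $\varepsilon$, the largest $\rho$ and the maximum of the functions $\beta$.\hfill$\square$

\begin{remark}
By Lemma~\ref{lem:cost}, $\{V_N^g\le c'\}\subseteq\{V_N\le c\}$ for $0<c'<c<\rho^2$ and small $\varepsilon$. Theorem~\ref{thm:main} and Proposition~\ref{prop:cc}(i) thus give the conclusion of \cite[Theorem~1]{SWSBM} on these sublevel sets, without the uniform error bound and without continuity of the surrogate. The sets on which the hypotheses are imposed differ in one respect. In~\cite{SWSBM}, only the sublevel set is required to lie in $S$. We impose the growth and error bounds on balls that contain all optimal predictions, since both proofs apply estimates along these predictions.
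\end{remark}

\section{Examples}\label{sec:ex}

\noindent In the following examples, $N=2$, $Q=I$, $R=1$ and $\U=[-2,2]$. Subscripts of $x$ denote components.

\subsection*{A short horizon}
Let $x_1^+=bx_2$ and $x_2^+=\frac32x_2+u$ with $b>1$. Then $K_2=(0,-\frac34)$, and $A+GK_2$ has the eigenvalues $0$ and $\frac34$. By Corollary~\ref{cor:smooth}, the horizon $2$ is exponentially tolerant for every $b$.

On the other hand, \eqref{eq:cc} forces $B_i\ge1+b^2$ for $i\ge2$. For any horizon $N$, this gives $\pi_NB_N\ge b^2(1+b^{-2})^{2-N}$, so $\alpha_N>0$ requires $N>2+b^2\ln b^2$. For $b=10$, the theorem of~\cite{SWSBM} needs $N\ge463$. The condition of~\cite{MWPNG} requires $N\ge2B\ln B$, where $B\ge101$ for the exact model.

\subsection*{A plant that is not cost controllable}
Let
\[
x_1^+=x_1-x_1^3+x_2^3,\qquad x_2^+=\tfrac32x_2+u .
\]
Suppose that \eqref{eq:cc} holds with $B_i\le B$. Along an optimal trajectory from $(t,0)$, $t>0$, the total change of $x_1$ is at most $2\sum_k|x(k)|^3\le2B^{3/2}t^3$. This is less than $t/2$ for small $t$. Then $V_i((t,0))\ge it^2/4$ for all $i$, a contradiction.

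Nevertheless, the horizon $2$ is tolerant. Let $s:=\max\{|x_1|,2|x_2|\}\le\frac12$. We have $W_2(x,u)-V_2(x)=2(u+\frac34x_2)^2$. For $\delta=1/800$, every $\delta$-optimal input satisfies $|u+\frac34x_2|\le|x|/40\le s/32$. Hence
\[
|x_1^+|\le s-s^3+\tfrac18s^3,\qquad2|x_2^+|\le\tfrac{13}{16}s,
\]
and so $s^+\le s-s^3/2$. Theorem~\ref{thm:main} gives asymptotic stability for all sufficiently accurate surrogates.

\subsection*{Nominal exponential stability is not enough}
Consider the scalar Lipschitz plant
\[
f(x,u)=\tfrac32x+\operatorname{sign}(u)\max\{0,\tfrac43|u|-\phi(x)\},\qquad\phi(x)=\frac{|x|}{1+|x|}.
\]
By symmetry, let $0<x\le1$, and put $s:=\frac32x+\phi(x)$. MPC minimizes $u^2+f(x,u)^2$. Among the inputs that are positive or lie in the dead zone, the unique minimizer is $u=0$, with value $\frac94x^2$. All other inputs give
\[
u^2+(s+\tfrac43u)^2\ge\tfrac9{25}s^2,
\]
with equality only at $u=-\frac{12}{25}s$. Since $\phi(x)<x$, this input is admissible and lies outside the dead zone, and $\frac9{25}s^2<\frac94x^2$. It is thus the unique minimizer and leads to $x^+=\frac9{25}s\in(0,0.9x)$. So nominal MPC is exponentially stable on $[-1,1]$, and the plant is cost controllable there.

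Let $g$ be obtained by replacing $\phi$ with $(1+\varepsilon)\phi$, where $0<\varepsilon\le1$. These surrogates satisfy~\eqref{eq:strong} and have a common Lipschitz constant. For $0<x<\varepsilon$, we have $(1+\varepsilon)\phi(x)>x$, and the comparison is reversed. Exact MPC then chooses $u=0$, and the plant moves to $\frac32x$. The origin is unstable for every $\varepsilon$. Theorem~\ref{thm:tangent} detects the lack of exponential tolerance: the tangent system has $\phi(x)=|x|$, and $u=0$ is one of its minimizers. Unlike the nonrobustness examples in~\cite{GMTT}, this one involves no state or terminal constraints.

\section{Conclusions and outlook}\label{sec:concl}

\noindent For locally Lipschitz plants with quadratic costs, small proportional model errors and small relative optimization errors have the same effect on uniform stability of MPC without terminal conditions. This yields a necessary and sufficient condition on the horizon, and it identifies the nominal domain of attraction as the largest set on whose compact subsets the guarantee can hold. In the exponential case, the condition can be read off the tangent systems.

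We do not know whether tolerance remains necessary for general Lipschitz plants if the surrogates must share a Lipschitz constant. State constraints are a second open direction. They may make the value function discontinuous, whereas both directions of our proof use its continuity.

\end{document}
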